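# Exponentially stable Lipschitz dynamics for distributed optimization with different local constraints: quadratically many signals, up to a logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact penalty dynamics solve strongly convex distributed problems with different local constraints at an exponential rate, but they are discontinuous. We determine, up to a logarithm, how much communication is needed to do without the discontinuity. Consider time-invariant locally Lipschitz algorithms with finite-dimensional states and Borel dependence on the local data. We prove that, for large decision dimension $m$, an algorithm sending at most $cm^2$ real signals across a cut, with $c>0$ absolute, is not exponentially stable for a Baire-typical pair of nonredundant convex constraints held on opposite sides. Here stability concerns the full state, and all equilibria must be optimal. The result holds for identical quadratic costs under Slater's condition, and the rate may depend on the instance. Conversely, for a fixed connected network and known bounds on the problem constants, we construct a globally Lipschitz, globally exponentially stable algorithm with $\mathcal O(m^2\log m)$ signals per link. It allows nonsmooth strongly convex costs and any closed convex constraints whose intersection is bounded and has an interior point.**

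## I. Introduction

In many networks each agent has a feasible set that the others do not know. For smooth costs, projected primal–dual dynamics treat such problems with Lipschitz vector fields and a few vectors per link [2], [3]. For general convex sets, they are only known to converge asymptotically. Linear rates for related splitting methods require more structure, such as piecewise linear-quadratic data [5] or strict complementarity with growth conditions [6].

Exact penalties avoid this restriction. Following the treatment of a common constraint in [4], Liu, Liang and Hong [1] obtained exponential convergence with different local constraints while exchanging only the decision variable in $\mathbb R^m$. Their right-hand side is discontinuous, and consensus is maintained by a sliding mode. It is natural to ask whether a Lipschitz system can achieve the same, and at what cost.

The closest negative result is that of Alghunaim, Ryu, Yuan and Sayed [7], based on [8]. It excludes a dimension-independent linear rate for methods that use gradient and proximal oracles. It leaves open rates that depend on the dimension or the instance, as well as agents that use their sets in other ways. The bounds on auxiliary variables in [9], [10] concern resolvent splittings and do not involve a rate. Counting real messages goes back to mechanism design [11], where local stability is known to require additional messages in exchange economies [12]. Bounds on transmitted bits [13], [14] do not settle our question, since a few real signals can carry arbitrarily many bits for each digit of accuracy gained.

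We answer the question with two results.

1) We prove that exponential stability of a time-invariant Lipschitz algorithm on all instances requires $\Omega(m^2)$ signals across every cut (Theorem 4.1). With fewer signals and Borel dependence on the data, stability fails for typical pairs of nonredundant constraints, whatever the rate. Thus no fixed number of dual or tracking vectors per agent suffices on a fixed network in high dimension.

2) We design a globally Lipschitz algorithm that is globally exponentially stable, uniformly over all instances with given problem constants (Theorem 4.2). On a fixed network it uses $\mathcal O(m^2\log m)$ signals per link. The factor $\log m$ and the best dependence on the number of agents remain open.

Sections II and III give the background and the model. Section IV proves both theorems, Section V applies the lower bound to two examples, and Section VI concludes.

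## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball, and $P_W$ for the projection onto a closed convex set $W$. The floor $\lfloor\cdot\rfloor$ acts componentwise, and $\log$ has base 2.

Entropy and mutual information are denoted by $H$ and $I$. For probability laws on a finite set, $\nu\le\Lambda\mu$ is meant pointwise. It implies that the relative entropy of $\nu$ with respect to $\mu$ is at most $\log\Lambda$.

Let $\mathcal S$ be the space of compact convex subsets of $\mathbb R^m$ with the origin in their interior, under the Hausdorff metric. It is a Polish space. A property is *typical* if it fails only on a meager set. A nonmeager Borel set is comeager in some nonempty open set [15].

A *rectangle* in $\mathcal X\times\mathcal Y$ is a product of two subsets. An *$(N,J)$-tree* for $\mathcal X\times\mathcal Y$ is a tree of rectangles of depth $J$, with root $\mathcal X\times\mathcal Y$, in which each node of depth less than $J$ is covered by its at most $N$ children. Children may overlap.

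**Lemma 2.1** ([16], [17]): Let $P\subset\mathbb R^{q}$ be a convex body whose uniform law has mean $c$ and covariance $\Sigma$. Then $\|\Sigma^{-1/2}(w-c)\|\le q+1$ on $P$. For a unit vector $u$ and $t\ge0$, the halfspace $u^{\mathrm T}\Sigma^{-1/2}(w-c)\le t$ contains at most a fraction $1-1/e+t$ of the volume of $P$.

## III. Problem Formulation

Consider $n\ge2$ agents on an undirected graph, with neighbor sets $\mathcal N_i$. Agent $i$ knows only $f_i:\mathbb R^m\to\mathbb R$ and $S_i\subset\mathbb R^m$. The agents seek the solution $x^*$ of

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x),\quad\text{s.t. } x\in S_i,\ i=1,\dots,n. \tag{1}$$

*Assumption 1:* Each $S_i$ is closed and convex. Their intersection lies in $R_0\mathbb B$ and contains a ball of radius $r_0>0$.

*Assumption 2:* Each $f_i$ is $\alpha$-strongly convex, and $G$-Lipschitz on $R_0\mathbb B$.

*Assumption 3:* The graph is connected.

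A *Lipschitz algorithm* has the form

$$\dot z_i=F_i\big(z_i,(y_{ji})_{j\in\mathcal N_i}\big),\qquad y_{ij}=\psi_{ij}(z_i). \tag{2}$$

The state $z_i$ contains the decision variable $x_i$, and the components of $y_{ij}$ are the *signals* from $i$ to $j$. All dimensions are finite and independent of the data. The maps $F_i,\psi_{ij}$ are locally Lipschitz and may depend on $(f_i,S_i)$ in any way. We write (2) as $\dot z=F(z)$ and put $E=F^{-1}(0)$.

*Assumption 4:* For fixed $f_i$, the maps $F_i,\psi_{ij}$ are Borel functions of $S_i\in\mathcal S$, for the topology of locally uniform convergence.

The algorithm is *correct* at an instance if $E\ne\emptyset$ and $x_i=x^*$ for all $i$ at every point of $E$. It is *exponentially stable* there if it is correct and every point of $E$ has a neighborhood of initial states on which, for some $c_1,c_2>0$,

$$\operatorname{dist}(z(t),E)\le c_1e^{-c_2t}\operatorname{dist}(z(0),E),\quad t\ge0. \tag{3}$$

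It is *uniformly exponentially stable* on a class of instances if, in addition, (3) holds globally and the following are common to the class: the constants $c_1,c_2$, a ball meeting $E$, and, on each ball, bounds for $\psi_{ij}$ and Lipschitz constants for $F_i,\psi_{ij}$.

For the lower bound, fix $a\ne0$ and any two agents, labeled 1 and 2. Take $f_i(x)=\frac12\|x-a\|^2$ for all $i$, and $S_i=2\|a\|\mathbb B$ for $i\ge3$. Let $(S_1,S_2)$ range over

$$\mathcal U=\{(S_1,S_2)\in\mathcal S^2:\ P_{S_1}a\notin S_2,\ P_{S_2}a\notin S_1\}.$$

These are the pairs in which neither constraint is redundant. The set $\mathcal U$ is open, and nonempty for $m\ge2$. The solution $x^*=P_{S_1\cap S_2}a$ is continuous on $\mathcal U$, because the sets share an interior point.

*Remark 1:* Equilibria need not be unique, and private states may be arbitrarily large. Time-varying algorithms, and algorithms that avoid nonoptimal equilibria through a special initialization, are outside this definition of stability.

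## IV. Main Results

We first turn stability into a tree of rectangles, and show that such a tree cannot be small. We then design and analyze the algorithm.

### A. Problem Transformation

A correct algorithm has an *error bound of order* $\theta\in(0,1]$ if for every $R$ there is $\kappa$ such that $\operatorname{dist}(z,E)\le\kappa\|F(z)\|^\theta$ whenever $\|z\|\le R$. This implies error bounds of all smaller orders. The next fact is standard; compare [18].

**Lemma 4.1:** Exponential stability implies an error bound of order 1. Under uniform exponential stability, $\kappa$ is common to the class.

*Proof:* Choose $T$ with $c_1e^{-c_2T}\le1/2$. Let (3) hold from $z$, and let $F$ be $L$-Lipschitz on $z+\mathbb B$. If $Te^{LT}\|F(z)\|<1$, Gronwall's inequality gives $\|z(T)-z\|\le Te^{LT}\|F(z)\|$. Hence $\operatorname{dist}(z,E)\le2Te^{LT}\|F(z)\|$.

This applies near every equilibrium. On the rest of a compact ball, $\|F\|$ is bounded below. In the uniform case, the estimate applies unless $\|F(z)\|\ge(Te^{LT})^{-1}$, and $\operatorname{dist}(z,E)$ is uniformly bounded on the ball. ■

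Fix a cut that separates agents 1 and 2 and carries $d$ signals in total. Merge the agents on each side, and append $x_1$ to the signals. This gives

$$\dot z'=F'(z',\psi''(z'')),\qquad \dot z''=F''(z'',\psi'(z')),$$

where $F',\psi'$ depend only on $S_1$, and $F'',\psi''$ only on $S_2$. The vector $\psi=(\psi',\psi'')$ has dimension $\bar d=d+m$. For such pairs we use the larger of the two norms.

Fix $J\ge4$ and $\theta=1-1/J$, and let $E^*$ be the set of equilibria with $x_1=x^*$. For integers $R,\kappa$, let $\mathcal P_{R,\kappa}$ consist of the pairs in $\mathcal U$ such that:

- $E^*$ contains a point of norm at most $R$;
- for states of norm at most $R+J$ and signals of norm at most $\kappa$, the four maps are $\kappa$-Lipschitz and $\|\psi\|\le\kappa$;
- $\operatorname{dist}(z,E^*)\le\kappa\|F(z)\|^\theta$ for $\|z\|\le R+J$.

**Lemma 4.2:** For all large $k$, every rectangle $\mathcal X\times\mathcal Y\subset\mathcal P_{R,\kappa}$ has a $(2^{9\bar dk/J},J)$-tree on each leaf of which $x^*$ varies by $\mathcal O(2^{-3k})$. The constants depend only on $R,\kappa,J,\bar d$.

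*Proof:* Put $\epsilon_t=2^{-4kt/J}$ for $1\le t\le J$. Call a pair in $\mathcal X\times\mathcal Y$ a *witness* for $(t,y)$ if it has a point $z\in E^*$ with $\|z\|\le R+t-1$ and $\|\psi(z)-y\|\le\epsilon_t$. Let $\mathcal R_t(y)$ be the smallest rectangle containing these witnesses. The root is covered by the $\mathcal R_1(y)$ with $y$ in an $\epsilon_1$-net of the ball of radius $\kappa$.

Let $(S_1,S_2)\in\mathcal R_t(y)$. Take $z'$ from a witness with first set $S_1$, and $z''$ from a witness with second set $S_2$. At $z=(z',z'')$, each side receives a signal within $2\epsilon_t$ of one at which it rests. Thus $\|F(z)\|\le2\kappa\epsilon_t$.

The error bound now gives $\tilde z\in E^*$ with $\|\tilde z\|\le R+t$ and $\|\psi(\tilde z)-y\|=\mathcal O(\epsilon_t^\theta)$. For $t<J$, therefore, $\mathcal R_t(y)$ is covered by the $\mathcal R_{t+1}(\tilde y)$ with $\tilde y$ in an $\epsilon_{t+1}$-net of a ball of radius $\mathcal O(\epsilon_t^\theta)$. Since $\epsilon_t^\theta/\epsilon_{t+1}\le2^{8k/J}$, the nets have the required size. For $t=J$, the $x_1$-part of $y$ is within $\mathcal O(2^{-3k})$ of $x^*$. ■

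Next we place a matrix problem near any pair of constraints. Put

$$p=\lfloor(m-2)/2003\rfloor,\qquad b=1000p,$$

and assume $p\ge10$. A *datum* consists of a matrix $M_0\in\mathbb R^{p\times p}$ with $\|M_0\|\le bp$, a subspace $K_0\subset\mathbb R^p$, and a unit vector $e_0\in K_0$.

**Lemma 4.3:** Let $U_1\times U_2\subset\mathcal U$ be open and nonempty, and let $\Gamma\ge1$. There are constants $C_1,\eta>0$, a point $x_0$ and a linear map $Q$ with the following property. For every datum and all $\epsilon>0$ below a common threshold, one can assign sets $S_1(A)\in U_1$ and $S_2(B)\in U_2$ to the matrices $A,B\in[0,1]^{b\times p}$ so that, whenever some $v_0$ satisfies

$$v_0\in K_0,\quad e_0^{\mathrm T}v_0=1,\quad\|v_0\|\le\Gamma,\quad\|(A^{\mathrm T}B-M_0)v_0\|\le\epsilon, \tag{4}$$

there is $v\in K_0$ with

$$Q(x^*-x_0)=\eta\epsilon\,col(v,Bv),\quad\|v\|\ge\tfrac12,\quad\|(A^{\mathrm T}B-M_0)v\|\le C_1\epsilon. \tag{5}$$

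*Proof:* Take $(S_1,S_2)\in U_1\times U_2$ with solution $x_0$. By Slater's condition, $a-x_0=n_1+n_2$ with $n_i$ normal to $S_i$ at $x_0$. Every nonzero normal satisfies $n_i^{\mathrm T}x_0>0$. If $n_1,n_2$ were dependent, they would therefore lie on one ray, and one constraint would be redundant. So they are independent.

Choose $3p+2b\le m-2$ orthonormal coordinates orthogonal to $n_1,n_2$. In these coordinates define

$$Z_1=\{col(v,y,A^{\mathrm T}y-M_0v,0,0):\ \|v\|\le\Gamma,\ \|y\|\le b\Gamma\},$$
$$Z_2=\{-col(v,Bv,0,\epsilon v,\epsilon Bv):\ v\in K_0,\ e_0^{\mathrm T}v=1,\ \|v\|\le\Gamma\}.$$

Let $Q$ extract the last two blocks. Let $N_i$ be the cone generated by $n_i+\eta Z_i$, with polar $N_i^\circ$. The assigned sets are $(S_i+\eta\mathbb B)\cap(x_0+N_i^\circ)$. Since $n_i^{\mathrm T}x_0>0$ and the $Z_i$ are uniformly bounded, these sets contain $(1-\mathcal O(\eta))S_i$. They therefore lie in $U_i$ for a small fixed $\eta$.

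The cone $N_1+N_2$ has a compact base, so it is closed. By Moreau's decomposition, the projection of $a$ onto $x_0+(N_1^\circ\cap N_2^\circ)$ is $x_0+\rho$, where $\rho$ is the shortest vector of the form

$$\rho=(1-\lambda_1)n_1+(1-\lambda_2)n_2-\eta(\lambda_1\zeta_1+\lambda_2\zeta_2),\qquad\lambda_i\ge0,\ \zeta_i\in Z_i.$$

The choice $\lambda_i=1$, $v=v_0$, $y=Bv_0$ shows that $\|\rho\|=\mathcal O(\eta\epsilon)$. For small $\epsilon$ we get $\|\rho\|\le\eta$, so $x^*=x_0+\rho$.

Orthogonality gives $\lambda_2=1+\mathcal O(\epsilon)$ and $\|\lambda_1\zeta_1+\lambda_2\zeta_2\|=\mathcal O(\epsilon)$. Let $v$ be the first block of $-\lambda_2\zeta_2$, so that $e_0^{\mathrm T}v=\lambda_2\ge1/2$. The first three blocks give the last inequality in (5), and the last two give the identity. ■

### B. Lower Bound Analysis

We show that a small tree cannot determine $col(v,Bv)$ in (5). An adversary descends the tree while keeping $A^{\mathrm T}B$ almost constant. Whenever $Bv$ starts to become predictable for a kernel vector $v$, it changes the product by a rank-one matrix that removes $v$ from the kernel.

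This pattern follows simulation arguments in communication complexity [20], [21]. Predictability is measured by local entropy averages, as in [19]. The key step, Lemma 4.6, makes the rank-one change inside a given rectangle. It uses conditionally independent copies [22] and the opposite orderings familiar from direct-sum proofs [23].

In this subsection, $C$ denotes constants that depend only on $p$. Put $\varepsilon=10^{-4}/(J+1)$. Choose integers $s_0,\dots,s_J$, each dividing the next, so large that for each of the finitely many constants $C$ below,

$$\frac C{s_0}\le\varepsilon,\qquad \frac{C(1+\log\Gamma_t)}{s_{t+1}}\le\varepsilon,\qquad\text{where }\Gamma_t=(1+\sqrt p\,2^{s_t})^p. \tag{6}$$

Let $k$ be a large multiple of $s_J$. Let $\mathcal M_k$ be the set of $b\times p$ matrices with entries in $2^{-k}\{0,\dots,2^k-1\}$, and regard their rows $A_j,B_j$ as column vectors. For $s\in\{s_0,\dots,s_J\}$, expand

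$$B_j=\sum_{\ell=1}^{k/s}2^{-s\ell}B_{j\ell},\qquad B_{j\ell}\in\{0,\dots,2^s-1\}^p,$$

and similarly $A_j$. The *past* $\Pi^B_{j\ell}$ consists of the rows $B_i$ with $i<j$ and the first $\ell-1$ digits of $B_j$. The past $\Pi^A_{j\ell}$ consists of the rows $A_i$ with $i>j$ and the first $\ell-1$ digits of $A_j$.

For a law $\mu$ on $\mathcal M_k^2$ and a subspace $W\subset\mathbb R^p$, define the row entropies and the *deficit* by

$$h^B_j(s,W)=\frac1k\sum_\ell H\big(\lfloor P_WB_{j\ell}\rfloor\,\big|\,A,\Pi^B_{j\ell}\big),\qquad\Delta_B(s,W)=\dim W-\frac1b\sum_jh^B_j(s,W).$$

Define $h^A_j$ and $\Delta_A$ symmetrically. A unit vector stands for its span, and $\lfloor P_WB_{j\ell}\rfloor$ is called the *symbol*. By the chain rule, $\Delta_A(s,\mathbb R^p)=p-H(A|B)/(bk)$ for every $s$, and likewise for $B$.

Let $\mathbf h(\mu)$ list all row entropies. For fixed $s$ there are only finitely many symbol maps. So the number of distinct entries of $\mathbf h$, and of distinct deficits, is bounded independently of $k$.

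**Lemma 4.4:** The following hold for either matrix.

(a) $0\le h_j(s,W)\le\dim W+C/s$.

(b) If $V\cap W=\{0\}$ and the projection of $V+W$ onto $V$ along $W$ has norm at most $\Gamma$, where $\Gamma\ge1$, then
$$\Delta(s,V+W)\ge\Delta(s,V)+\Delta(s,W)-C(1+\log\Gamma)/s.$$
In particular, $\Delta(s,V)\le\Delta(s,W)+\varepsilon$ if $V\subset W$, and $\sum_i\Delta(s,u_i)\le\Delta(s,\mathbb R^p)+\varepsilon$ for orthonormal $u_i$.

(c) $\Delta(s_{t+1},W)\le\Delta(s_t,W)+\varepsilon$.

(d) For a mixture $\mu=\sum_{\pi=1}^N\lambda_\pi\mu_\pi$ and fixed $(s,W)$, the differences $h_j(\mu)-\sum_\pi\lambda_\pi h_j(\mu_\pi)$ are nonnegative, and their sum over $j$ is at most $(\log N)/k$.

*Proof:* (a) The symbol takes at most $C2^{s\dim W}$ values.

(b) We have $\|P_{V+W}x\|\le(1+\Gamma)(\|P_Vx\|+\|P_Wx\|)$. So the symbols for $V$ and $W$ leave at most $(C\Gamma)^p$ values for the symbol for $V+W$. The special cases follow from orthogonal splitting and (a).

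(c) Condition on the other matrix and on the past of a long digit. Let $Z$ be its symbol, $\xi_1,\xi_2,\dots$ its short digits, and $Z_i$ their symbols. Given $Z$ and $\xi_{<i}$, at most $C$ values of $Z_i$ are possible. Hence
$$H(Z)\ge\sum_iI(Z;Z_i\mid\xi_{<i})\ge\sum_i\big(H(Z_i\mid\xi_{<i})-C\big).$$
Sum over the long digits.

(d) The differences are $1/k$ times sums of conditional mutual informations between symbols and $\pi$. For $B$, the chain rule bounds the total information by $I(B;\pi|A)\le\log N$. ■

A system of inequalities holds *$\Lambda$-robustly* for $\mu$ if it holds for every law $\nu\le\Lambda\mu$. In the next two lemmas $\Lambda\ge1$ is arbitrary, $\Lambda'$ is a sufficiently large constant independent of $k$ and $\mu$, and $k$ is sufficiently large.

**Lemma 4.5:** (a) Every $\mu$ admits a law $\mu^*\le\Lambda'\mu$ for which $\|\mathbf h-\mathbf h(\mu^*)\|_\infty\le\varepsilon$ holds $\Lambda$-robustly.

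(b) Suppose that $N$ rectangles cover the support of $\mu$, and that some upper bounds on deficits hold $\Lambda'$-robustly. Then, after conditioning $\mu$ on a suitable subset of one rectangle, the same bounds increased by $(\log N)/(bk)$ hold $\Lambda$-robustly.

*Proof:* (a) Start from $\mu^*=\mu$. If $\nu\le\Lambda\mu^*$ violates the claim, write $\mu^*=\lambda\nu+(1-\lambda)\nu'$ with $\lambda=1/(2\Lambda)$. Then $\nu'\le2\mu^*$. By Lemma 4.4(d),
$$\lambda\|\mathbf h(\nu)\|^2+(1-\lambda)\|\mathbf h(\nu')\|^2\ge\|\mathbf h(\mu^*)\|^2+\lambda\varepsilon^2-\mathcal O(1/k).$$
Replace $\mu^*$ by whichever of $\nu,\nu'$ gives the larger norm. Since $\mathbf h$ is bounded, this stops after a bounded number of steps.

(b) Partition the support into at most $N$ parts, each inside a rectangle, with conditional laws $\mu_\pi$. Let $I_0$ be the number of distinct deficits. Suppose that every part admits a violating law $\nu_\pi\le\Lambda\mu_\pi$. Then the increased bound on a single deficit is violated on parts of total mass at least $1/I_0$. Mix the corresponding $\nu_\pi$ in proportion to these masses. The mixture is at most $\Lambda I_0\mu$, and by Lemma 4.4(d) it violates the original bound. This is impossible for $\Lambda'\ge\Lambda I_0$. ■

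**Lemma 4.6 (exchange):** Fix $\gamma>0$, on which $\Lambda'$ may depend. Let $\mu$ be supported in a rectangle $\mathcal R$, with $\|A^{\mathrm T}B-M\|\le\tau$ on its support, where $\tau\ge\gamma^32^{-k}$. Let $\mathbf h\ge\mathbf h_0$ hold $\Lambda'$-robustly. Suppose that unit vectors $u,v,v'$ satisfy

$$\Delta_A(s,u),\ \Delta_B(s,v),\ \Delta_B(s,v')\le\tfrac14.$$

Then there are a row $j$, vectors $g,w\in[-1,1]^p$ and a law $\mu'$ supported in $\mathcal R$ such that:

- $|g^{\mathrm T}u|,\ |w^{\mathrm T}v|,\ |w^{\mathrm T}v'|\ge2^{-s}$;
- $\|A^{\mathrm T}B-M-2^{s-k}gw^{\mathrm T}\|\le4\tau$ on the support of $\mu'$;
- $\mathbf h\ge\mathbf h_0-\mathcal O(1/k)$ holds $\Lambda$-robustly for $\mu'$ in all rows other than $j$.

*Proof:* Fix $(j,\ell)$ and put $\ell'=k/s+1-\ell$. Draw $(A',B')$ from $\mu$. Then draw $B$ and $A$ independently, from

$$\mu\big(\,\cdot\mid A',\Pi^B_{j\ell}(B')\big)\quad\text{and}\quad\mu\big(\,\cdot\mid B',\Pi^A_{j\ell'}(A')\big),$$

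respectively. Call the joint law $\hat\mu$. Both $(A,B')$ and $(A',B)$ have law $\mu$, so $(A,B)\in\mathcal R$.

The matrix $A-A'$ vanishes in rows $i>j$, and $B-B'$ vanishes in rows $i<j$. Put $g=2^{s(\ell'-1)}(A_j-A_j')$ and $w=2^{s(\ell-1)}(B_j-B_j')$. Both lie in $[-1,1]^p$, and

$$A^{\mathrm T}B=A^{\mathrm T}B'+A'^{\mathrm T}B-A'^{\mathrm T}B'+2^{s-k}gw^{\mathrm T}. \tag{7}$$

Given $(A',\Pi^B_{j\ell})$, the symbols $Z=\lfloor P_vB_{j\ell}\rfloor$ and $Z'=\lfloor P_vB'_{j\ell}\rfloor$ are independent. If $|w^{\mathrm T}v|<2^{-s}$, then $Z$ lies in a set of at most $C$ values determined by $Z'$. If such a set has conditional probability $\beta$, then the conditional entropy of $Z$ is at most $(1-\beta)s+C$.

Averaging over the conditioning and over $(j,\ell)$, the event $|w^{\mathrm T}v|<2^{-s}$ thus has probability at most $\Delta_B(s,v)+C/s$. The same argument applies to $v'$ and $u$. So for some $(j,\ell)$ all three required inequalities hold together with probability at least $1/5$.

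Split this event into boundedly many parts, on each of which $2^sgw^{\mathrm T}$ varies by at most $\gamma^3$. Let $\mathcal E$ be the most likely part. Let $\mu'$ be the law of $(A,B)$ given $\mathcal E$, and fix a value of $(g,w)$ that occurs on $\mathcal E$. With (7), this proves the first two claims.

Now let $\nu\le\Lambda\mu'$. Reweighting $\hat\mu(\cdot\,|\,\mathcal E)$ by $\nu/\mu'$ gives a law $\hat\nu\le\Lambda'\hat\mu$ under which $(A,B)$ has law $\nu$. Under $\hat\nu$, the laws $\nu_1$ of $(A,B')$ and $\nu_2$ of $(A',B)$ are at most $\Lambda'\mu$, so both satisfy $\mathbf h\ge\mathbf h_0$.

For $i<j$, the matrices $B$ and $B'$ agree through row $i$, so $h^B_i(\nu)=h^B_i(\nu_1)$.

For $i>j$, note that $A$ and $B$ are independent under $\hat\mu$ given $(A',\Pi^B_{j\ell})$. Conditional mutual information is at most the relative entropy to any law with this independence. Hence $I_{\hat\nu}(A;B\mid A',\Pi^B_{j\ell})\le\log\Lambda'$.

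Adding $A'$ to the conditioning in $h_i^B(\nu)$ cannot increase it. Removing $A$ afterwards increases it by at most $(\log\Lambda')/k$, by the chain rule. Thus $h^B_i(\nu)\ge h^B_i(\nu_2)-(\log\Lambda')/k$. The argument for $h^A_i$ is symmetric. ■

**Lemma 4.7:** Let $\Gamma=\Gamma_J$. For each sufficiently small $\gamma>0$ and each sufficiently large multiple $k$ of $s_J$, there is a datum with the following property. Every $(N,J)$-tree for $\mathcal M_k^2$ with $\log N\le k\min\{10p,\,p^2/J\}$ has a leaf containing a nonempty set $\Omega$ such that:

(a) some $v_0$ satisfies (4) throughout $\Omega$, with $\epsilon=\gamma^22^{-k}$;

(b) there are no unit vector $v\in K_0$ and $y\in\mathbb R^b$ with $\|(A^{\mathrm T}B-M_0)v\|\le\gamma2^{-k}$ somewhere on $\Omega$ and $\|Bv-y\|\le2^{-k}$ throughout $\Omega$.

*Proof:* We apply Lemmas 4.5 and 4.6 at most $1+2J+p$ times. Their robustness constants can therefore be fixed backwards, independently of $k$ and of the tree, and we suppress them. Put

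$$\sigma=\min\Big\{\frac1{100},\frac p{1000J}\Big\},\qquad\Psi_t=\frac p{1000}+t\sigma+10(t+1)\varepsilon\le\frac p{400}.$$

Note that $(\log N)/(bk)\le\sigma$.

At stage $t$ we have a law $\mu_t$ supported in a node of depth $t$, and vectors $g_i,w_i$ from the $r$ exchanges made so far. On the support,

$$\Big\|A^{\mathrm T}B-M_0-\sum_{i\le r}\delta_ig_iw_i^{\mathrm T}\Big\|\le4^r\gamma^32^{-k},\qquad\delta_i\ge2^{-k}. \tag{8}$$

The *current kernel* is $K_0\cap\{w_1,\dots,w_r\}^\perp$, and $K_t$ denotes its value at stage $t$. We maintain, robustly,

$$\begin{aligned}&\Delta_B(s_t,v)\le\tfrac15\quad\text{for all unit }v\in K_t,\\&\Delta_B(s_t,K_t)\le\Psi_t-\tfrac r{20},\qquad\Delta_A(s_t,\mathbb R^p)\le\Psi_t+\tfrac r{500}.\end{aligned} \tag{9}$$

*Initial stage.* By pigeonholing the entries of $A^{\mathrm T}B$, a fraction $2^{-p^2k-\mathcal O(1)}$ of all pairs have product within $\gamma^32^{-k}$ of one product $M_0$. Apply Lemma 4.5(a) to the uniform law on these pairs to obtain $\mu_0$. It has $H(A,B)\ge(2bp-p^2)k-\mathcal O(1)$, so both deficits of $\mathbb R^p$ are at most $p/1000+\varepsilon$.

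Let $W$ maximize $\Delta_B(s_0,W)-\frac1{10}\dim W$. The maximum is nonnegative, so Lemma 4.4(b) gives $\dim W\le p/50$. Put $K_0=W^\perp$ and choose a unit $e_0\in K_0$. Comparing $W$ with $W+\mathbb Rv$ gives $\Delta_B(s_0,v)\le\frac1{10}+\varepsilon$ for all unit $v\in K_0$. Thus (9) holds robustly, with $r=0$.

*From stage $t$ to stage $t+1$.* Pass to a child by Lemma 4.5(b), and apply Lemma 4.5(a). The resulting law $\mu^*$ has deficits $\Delta^*$ that satisfy (9) with $\sigma$ added.

Choose $W\subset K_t$ maximizing $\Delta_B^*(s_{t+1},W)-\frac1{10}\dim W$, and put $q=\dim W$. Lemma 4.4(b),(c) gives

$$q/10\le\Delta_B^*(s_{t+1},W)\le\Psi_t+\sigma+2\varepsilon-r/20.$$

Hence $r+q\le p/20$.

We now make $q$ exchanges with digit length $s_t$. After $i$ of them, at most $i$ rows have been lost. By Lemma 4.4(a), for either matrix and all $s,V$, we then have robustly

$$\Delta(s,V)\le\Delta^*(s,V)+2\varepsilon+i(\dim V+1)/b. \tag{10}$$

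In particular, every unit vector of $K_t$ has $B$-deficit at most $1/4$ at length $s_t$, and $\Delta_A(s_t,\mathbb R^p)\le p/300$. For the next exchange, choose unit vectors as follows:

- $v$ in the intersection of $W$ with the current kernel;
- $v'$ in the current kernel and orthogonal to $e_0$;
- $u$ orthogonal to all previous vectors $g$, with $\Delta_A(s_t,u)\le1/4$.

The first two exist by counting dimensions. The third exists by Lemma 4.4(b), applied to an orthonormal family of at least $19p/20$ vectors orthogonal to the previous $g$. So Lemma 4.6 applies, and it preserves (8).

The map $x\mapsto x-(w^{\mathrm T}x/w^{\mathrm T}v)v$ projects the old kernel onto the new one and has norm at most $1+\sqrt p\,2^{s_t}$. Composing the $q$ maps shows that $K_t=K_{t+1}\oplus W$, with projection norm at most $\Gamma_t$. Lemma 4.4(b),(c), condition (6) and the maximality of $W$ now give

$$\Delta_B^*(s_{t+1},v)\le\tfrac1{10}+\varepsilon\quad\text{for all unit }v\in K_{t+1},$$
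$$\Delta_B^*(s_{t+1},K_{t+1})\le\Psi_t+\sigma+2\varepsilon-\tfrac r{20}-\tfrac q{10}.$$

Since $(p+1)/b\le1/500$, inequality (10) yields (9) at stage $t+1$, with $r+q$ in place of $r$.

*Final stage.* Let $\Omega$ be the support of $\mu_J$.

For (a), start with $v_0=e_0$, and at each exchange replace it by $v_0-(w^{\mathrm T}v_0/w^{\mathrm T}v')v'$. The result lies in $K_J$, satisfies $e_0^{\mathrm T}v_0=1$ and has norm at most $\Gamma$. So (a) follows from (8) when $4^p\Gamma\gamma\le1$.

For (b), suppose that such $v,y$ exist. By (8), $\|\sum_i\delta_ig_iw_i^{\mathrm T}v\|\le2\gamma2^{-k}$. Let $u_i,v_i$ be the vectors $u,v$ chosen at exchange $i$. The matrices $(u_i^{\mathrm T}g_j)$ and $(w_i^{\mathrm T}v_j)$ are triangular, with entries at most $\sqrt p$ and diagonal entries at least $2^{-s_J}$ in absolute value. Their inverses are therefore bounded in terms of $p$ and $J$ alone.

The first inverse gives $w_i^{\mathrm T}v=\mathcal O(\gamma)$ for all $i$. The second then gives $\operatorname{dist}(v,K_J)=\mathcal O(\gamma)$. For small $\gamma$, some unit $\hat v\in K_J$ is within $2^{-s_J}$ of $v$.

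Since $|B_j^{\mathrm T}v-y_j|\le2^{-k}$, the past of a digit of length $s_J$ determines $B_{j\ell}^{\mathrm T}\hat v$ to within $1+2\sqrt p$. Hence $\Delta_B(s_J,\hat v)\ge1-C/s_J$, which contradicts (9). ■

**Theorem 4.1:** There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let a Lipschitz algorithm send $d\le cm^2$ signals across some cut separating agents 1 and 2.

(a) Under Assumption 4, the pairs in $\mathcal U$ at which it is exponentially stable form a meager set. So do the pairs at which it has an error bound of order at least $1-cm/(d+m)$.

(b) Even without Assumption 4, it is not uniformly exponentially stable on $\mathcal D_1\times\mathcal D_2$ for any nonempty open $U_1\times U_2\subset\mathcal U$ and any dense subsets $\mathcal D_i\subset U_i$.

*Proof:* Take $J=\lceil\bar d/p\rceil\ge4$. For suitable $c$ and $m_0$, we have $p\ge10$, $9\bar d\le p^2$ and $1/J\ge cm/\bar d$. In particular, $9\bar d/J\le\min\{10p,p^2/J\}$.

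The conditions defining $\mathcal P_{R,\kappa}$ are closed under convergence of $x^*$ and locally uniform convergence of the maps. Under Assumption 4, this set is therefore Borel. If (a) fails, Lemma 4.1 shows that some $\mathcal P_{R,\kappa}$ is nonmeager, hence comeager in a nonempty open $U_1\times U_2\subset\mathcal U$. If (b) fails, some $\mathcal P_{R,\kappa}$ contains $\mathcal D_1\times\mathcal D_2$.

In both cases, any two finite families in $U_1$ and $U_2$ can be perturbed arbitrarily little so that all their pairs lie in $\mathcal P_{R,\kappa}$. In the first case this follows from Baire's theorem in the product space of the families, where each pair excludes a meager set.

Take $\Gamma$ from Lemma 4.7 and then $C_1,\eta$ from Lemma 4.3. Choose a small $\gamma\le1/(2C_1)$ and a large $k$. Apply Lemma 4.3 to the datum of Lemma 4.7, with $\epsilon=\gamma^22^{-k}$.

Perturb the sets $S_1(A),S_2(B)$, for $A,B\in\mathcal M_k$, so that all pairs lie in $\mathcal P_{R,\kappa}$ and each solution moves by at most $2^{-3k}$. Lemma 4.2 gives a tree for $\mathcal M_k^2$, and Lemma 4.7 gives a set $\Omega$ in one of its leaves.

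By Lemma 4.7(a), each pair in $\Omega$ has a vector $v$ as in (5). The vectors $col(v,Bv)$ vary by $\mathcal O(2^{-3k}/\epsilon)=\mathcal O(2^{-2k})$ over $\Omega$. Fix $v$ and $y=Bv$ from one pair. Then every pair $(\tilde A,\tilde B)\in\Omega$ has $\|\tilde Bv-y\|=\mathcal O(2^{-2k})$. Dividing $v$ and $y$ by $\|v\|\ge1/2$ contradicts Lemma 4.7(b). ■

*Remark 2:* Part (b) applies when the $\mathcal D_i$ consist of polytopes or of smooth bodies. An algorithm may be exponentially stable at each such instance, but its constants cannot be locally uniform. The constants $c$ and $m_0$ have not been optimized, and the theorem says nothing about small $m$.

### C. Algorithm Design

The algorithm stores a whole run of a cutting-plane method in the digits of a vector, and keeps recomputing each digit from the earlier ones. Quantized cutting-plane protocols appear in [13], [14], and Cantor-set encodings of computations in [24]. The task here is to make the encoded run a globally exponentially stable equilibrium of a Lipschitz field.

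Normalize $f_i(0)=0$ and put $\bar m=m+n$. Problem (1) amounts to minimizing $\sum_is_i$ over points $w=col(x,s_1,\dots,s_n)$ that lie in all the sets

$$T_i=\{w:\ x\in S_i,\ f_i(x)\le s_i\}.$$

Fix an ordered $\frac1{10(\bar m+1)}$-net of the unit sphere of $\mathbb R^{\bar m}$. A *message* is a net point or the word "feasible". It can be coded in $L=\mathcal O(\bar m\log\bar m)$ bits, with unused strings read as "feasible". A *transcript* $\tau$ is a finite sequence of $n$-tuples of such strings.

Each transcript determines a body $P_\tau$, with centroid $c_\tau$ and covariance $\Sigma_\tau$, and an estimate $x_\tau$. Initially, $P_\emptyset=R_0\mathbb B\times[-2GR_0,2GR_0]^n$ and $x_\emptyset=0$. A new tuple acts as follows.

- If it contains a net point, let $u$ be the first one. Keep the part of $P_\tau$ where $u^{\mathrm T}\Sigma_\tau^{-1/2}(w-c_\tau)\le1/10$, and keep the estimate.
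- Otherwise, keep the part where $\sum_is_i$ is at most its value at $c_\tau$. The $x$-part of $c_\tau$ becomes the estimate.

The *answer* $a_i(\tau)$ of agent $i$ is "feasible" if $c_\tau\in T_i$. Otherwise it is the first net point closest to the unit vector along $\Sigma_\tau^{1/2}(c_\tau-P_{T_i}c_\tau)$. Let $\tau_l$ be the transcript of length $l$ generated by these answers. Put $q=20\bar m$ and $\omega_l=16^{-l/q}$ for $l\in\mathbb Z$.

**Lemma 4.8:** Under Assumptions 1 and 2, $\|x_{\tau_l}-x^*\|\le C_0\omega_l$, where $C_0$ depends only on $m,n,\alpha,G,r_0,R_0$.

*Proof:* The feasible set $T=P_\emptyset\cap\bigcap_iT_i$ occupies at least a fraction $\beta=(r_0/R_0)^m4^{-n}$ of $P_\emptyset$. By Lemma 2.1, every cut retains at most $3/4$ of the volume, and cuts of the first kind remove no point of $T$.

Let $w^*$ be the lifted optimum, and put $\lambda=2\beta^{-1/\bar m}(3/4)^{l/\bar m}$. If $\lambda\le1$, comparing volumes shows that an objective cut has removed a point of $w^*+\lambda(T-w^*)$. The centroid at that cut is feasible and has objective gap at most $4nGR_0\lambda$. The same holds for all later feasible centroids.

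Strong convexity and $(3/4)^{10}<1/16$ now give the claim. If $\lambda>1$, use $\|x_{\tau_l}-x^*\|\le2R_0$. ■

For a transcript $\tau$ of length $l\ge1$ with parent $\tau^-$, put $\xi_\tau=x_\tau-x_{\tau^-}$ if this vector has norm at most $2C_0\omega_{l-1}$, and $\xi_\tau=0$ otherwise. Lemma 4.8 gives $\sum_{l\ge1}\xi_{\tau_l}=x^*$.

Let $D=qnL$, and divide $\mathbb R^D$ into $q$ slots. Each agent owns $L$ coordinates of each slot. Let $E_l$ place a tuple of bit strings in slot $l\bmod q$, and encode a transcript by

$$\varphi(\tau)=\sum_{l=1}^{|\tau|}\omega_lE_l\,\tau(l).$$

For $|\tau|=l\ge1$ and a coordinate $\iota$, let $l_\iota\in(l-q,l]$ be congruent to the slot of $\iota$. Define a box and a cutoff function by

$$Q_\tau=\Big\{\zeta:\ |\zeta_\iota-\varphi(\tau)_\iota|\le\omega_{l_\iota}\Big(\frac13-\frac{l-l_\iota}{6q}\Big)\text{ for all }\iota\Big\},$$
$$\chi_\tau(\zeta)=\max\big\{0,\ 1-6q\operatorname{dist}_\infty(\zeta,Q_\tau)/\omega_l\big\}.$$

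Put $Q_\emptyset=\mathbb R^D$ and $\chi_\emptyset=1$.

Agent $i$ stores $x_i$ and $\zeta_i\in\mathbb R^D$, and sends $\zeta_i$ to its neighbors. A superscript $(j)$ selects the coordinates owned by $j$. Let $\pi(i,j)$ be a neighbor of $i$ on a shortest path to $j$. The algorithm is

$$\begin{aligned}\dot\zeta_i^{(i)}&=-\zeta_i^{(i)}+\sum_\tau\chi_\tau(\zeta_i)\,\omega_{|\tau|+1}E^{(i)}_{|\tau|+1}a_i(\tau),\\ \dot\zeta_i^{(j)}&=-\zeta_i^{(j)}+\zeta^{(j)}_{\pi(i,j)},\qquad j\ne i,\\ \dot x_i&=-x_i+\sum_{\tau\ne\emptyset}\chi_\tau(\zeta_i)\,\xi_\tau.\end{aligned} \tag{11}$$

Only $a_i$ depends on the local data of agent $i$.

### D. Existence and Convergence Analysis

**Theorem 4.2:** Under Assumptions 1–3, algorithm (11) is globally Lipschitz, satisfies Assumption 4, and uses $\mathcal O(n(m+n)^2\log(m+n))$ signals per link. It has a unique equilibrium $z^*$, at which $x_i=x^*$ for all $i$. Every solution exists for all $t\ge0$ and satisfies

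$$\|z(t)-z^*\|\le c_1e^{-c_2t}\|z(0)-z^*\|.$$

The Lipschitz constant and $c_1$ depend only on $m,n,\alpha,G,r_0,R_0$, and $c_2>0$ depends only on $m,n$.

*Proof:* *Nesting.* Let $\tau'$ extend a transcript $\tau$ of length $l$ by one step. The support of $\chi_{\tau'}$ is $Q_{\tau'}$ enlarged by $\omega_{l+1}/(6q)$. We claim that it lies in $Q_\tau$.

In an unchanged slot, the half-width has decreased by at least this enlargement. In the rewritten slot, the support is within $\frac32\omega_{l+1}$ of the old center, while the old half-width is at least $\frac{16}6\omega_{l+1}$. This proves the claim.

Distinct extensions have disjoint supports. Indeed, their centers differ by $\omega_{l+1}$ in a coordinate where the supports have half-width less than $\omega_{l+1}/2$.

*Regularity.* At each point, at most one cutoff of each length is nonzero. So the series in (11) converge uniformly. By nesting, the sets $\{0<\chi_\tau<1\}$ are pairwise disjoint. Almost everywhere, therefore, at most one term of a partial sum has a nonzero derivative.

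Each term has amplitude $\mathcal O(\omega_{|\tau|})$ and a cutoff of slope at most $6q/\omega_{|\tau|}$. The partial sums are thus uniformly Lipschitz, and so are their limits. This also gives global existence of solutions. Each answer is a Borel function of $S_i$, so Assumption 4 holds.

*Progress.* Write $Q_l=Q_{\tau_l}$. For $l\ge1$, let the *core* $Q_l'$ be the box with the same center and half-widths $\omega_{l_\iota}/15$. Its $\omega_l/10$-neighborhood in the maximum norm lies in $Q_l$, and $Q_l$ has diameter at most $11\omega_l$ in that norm. The point $\zeta^*=\lim_l\varphi(\tau_l)$ lies in every core.

Suppose that all $\zeta_i\in Q_l$, where $l\ge0$. The cutoffs of $\tau_0,\dots,\tau_l$ then equal 1, and all other cutoffs of length at most $l$ vanish. The first sum in (11) therefore reproduces the true answers through step $l+1$. Since $\sum_{j\ge1}16^{-j}=1/15$, its coordinates lie in the corresponding intervals of $Q'_{l+1}\subset Q_l$.

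Every coordinate of every $\zeta_i$ thus moves toward a point of its own interval of $Q_l$, so $Q_l^n$ is invariant. The distance of an owned coordinate from its interval of $Q'_{l+1}$ decays at least as $e^{-t}$. Each other coordinate follows an owned one through at most $n-1$ unit filters. Since $e^{-t}\sum_{j<n}t^j/j!\le2^ne^{-t/2}$,

$$\max_i\operatorname{dist}_\infty(\zeta_i(t),Q'_{l+1})\le2^ne^{-t/2}\max_i\operatorname{dist}_\infty(\zeta_i(0),Q'_{l+1}). \tag{12}$$

For $l\ge1$, all $\zeta_i$ therefore pass from $Q_l$ into $Q_{l+1}$ within time $T_0=2\ln(220\cdot2^n)$.

*Stability.* Put $\varrho(t)=\max_i\|\zeta_i(t)-\zeta^*\|_\infty$ and $c_2=\ln16/(qT_0)\le1/2$. The state with all $\zeta_i=\zeta^*$ is at rest.

If $0<\varrho(0)\le\omega_1/10$, take the largest $l$ with $\varrho(0)\le\omega_l/10$. Then all $\zeta_i(0)\in Q_l$ and $\omega_l\le20\varrho(0)$, so

$$\varrho(t)\le11\,\omega_{l+\lfloor t/T_0\rfloor}\le440\,e^{-c_2t}\varrho(0).$$

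If $\varrho(0)>\omega_1/10$, define $t_0$ by $2^ne^{-t_0/2}\varrho(0)=\omega_1/10$. By (12) with $l=0$, we have $\varrho(t)\le111\cdot2^ne^{-t/2}\varrho(0)$ for $t\le t_0$, and all $\zeta_i(t_0)\in Q_1$. For $t\ge t_0$,

$$\varrho(t)\le22\,\omega_1e^{-c_2(t-t_0)}\le220\cdot2^ne^{-c_2t}\varrho(0).$$

Finally, the last sum in (11) is Lipschitz and equals $x^*$ at $\zeta^*$. Variation of constants gives the required estimate for $x_i$. Uniqueness of the equilibrium follows. ■

*Remark 3:* Every pair in $\mathcal U$ has a neighborhood on which Assumptions 1 and 2 hold with common constants. The two theorems therefore apply to the same instances, and for fixed $n$ they differ by a factor $\mathcal O(\log m)$. The rate of (11) depends on $m$, in agreement with [7]. Its vector field is an infinite series and depends discontinuously on the data. It shows what is attainable, and is not proposed as a practical replacement for [1].

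*Remark 4:* Both theorems also hold for the iteration $z^+=z+F(z)$. Lemma 4.1 carries over with the discrete Gronwall inequality. In (11), each coordinate then jumps to its target, so all $\zeta_i$ pass from $Q_l$ into $Q_{l+1}$ in $n$ steps.

## V. Examples

*Example 1:* Consider two agents running the projected primal–dual dynamics

$$\dot x_i=-x_i+P_{S_i}\big(x_i-\nabla f_i(x_i)-(x_i-x_j)-(\lambda_i-\lambda_j)\big),\qquad\dot\lambda_i=x_i-x_j,$$

where $j\ne i$. Here $d=4m$. For large $m$, Theorem 4.1 shows that this system is not exponentially stable at a typical pair in $\mathcal U$. Locally tuned gains, private filters and $o(m)$ further exchanged vectors cannot repair this, as long as Assumption 4 holds.

A typical convex body has a $C^1$ boundary and is strictly convex [25]. The failure therefore occurs with one continuously differentiable convex inequality per agent. By the first paragraph of the proof of Lemma 4.3, the two active gradients are then independent and both multipliers are positive.

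*Example 2:* Polynomial rates are limited as well. Suppose that a correct algorithm has $\|F(z(t))\|$ nonincreasing, as happens when $-F$ is monotone. Suppose also that $\operatorname{dist}(z(t),E)\le C_Rt^{-\beta}$ whenever $\|z(0)\|\le R$. Then

$$\operatorname{dist}(z,E)\le t\|F(z)\|+C_Rt^{-\beta}\quad\text{for all }t>0,\ \|z\|\le R.$$

Minimizing over $t$ gives an error bound of order $\beta/(1+\beta)$. Under the hypotheses of Theorem 4.1(a), a typical pair therefore forces $\beta<(d+m)/(cm)$. Exchanging $r$ vectors of length $m$, with $1\le r\le cm$, permits only a decay exponent $\beta=\mathcal O(r)$.

## VI. Conclusion

With different local constraints, exponential stability does not require a sliding mode, but avoiding one has a price. On a fixed network, time-invariant Lipschitz dynamics need $\Omega(m^2)$ signals across every cut, and $\mathcal O(m^2\log m)$ signals per link suffice. The exact penalty dynamics of [1] exchange a single vector of length $m$. It remains open to remove the logarithm and to find the best dependence on the number of agents.
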